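# Found in Projection: A Square-Root Threshold for Truncated Adjacency Tokenization

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjacency tokens grow with the size of the graph, and a simple way to shorten them is to multiply every adjacency row by one shared Gaussian matrix. We ask how short these tokens can be while still determining the global structure of the graph. At logarithmic precision, the answer for graphs on $n$ nodes is $\sqrt n$, up to logarithmic factors. With dimension $O(\varepsilon^{-2}\sqrt n\log^{3/2}n)$, the tokens of any given graph determine, with high probability, a $(1\pm\varepsilon)$ spectral approximation of its Laplacian. They therefore give the connected components exactly, and every cut and Laplacian eigenvalue up to a factor $1\pm\varepsilon$. With dimension below $c\sqrt n/\log^{3/2}n$, no transformer of any depth or width can decide whether the graph is connected. Predicting a single edge requires nearly linear dimension. Thus, although adjacency tokens describe local neighborhoods, their global content survives a projection that destroys their edge-level content.

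## 1 Introduction

A graph transformer can use only the structure that its tokens retain. Bechler-Speicher et al. [1] compare spectral, random-walk, and adjacency tokenizations from this point of view. They find that adjacency tokens favor local tasks, while Laplacian tokens favor global ones. They also consider a *truncated* adjacency tokenization $AR$, where $A$ is the adjacency matrix and $R$ is a Gaussian matrix shared by all nodes. They prove a lower bound for counting triangles with narrow tokens, and they list the conversion from truncated tokens to Laplacian tokens as impossible.

That impossibility concerns exact conversion. Most global uses of the Laplacian need only a multiplicative approximation, which raises a different question:

> How many Gaussian coordinates per node are needed before truncated adjacency tokens determine the Laplacian approximately, or even determine whether the graph is connected?

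Consider two dense clusters that may or may not be joined by one edge. The bridge changes two tokens, each by a single Gaussian vector added to a sum of many others. Unless the tokens have nearly linear dimension, they do not determine these other summands. A multiplicative approximation must nevertheless detect the bridge, because it changes the kernel of the Laplacian. One might therefore expect nearly linear dimension to be necessary. On the other hand, specially designed graph sketches decide connectivity with polylogarithmically many bits per node [2].

We show that the threshold for Gaussian projection lies between these two, at $\sqrt n$. The paper makes three contributions.

1. We prove that $\widetilde O(\varepsilon^{-2}\sqrt n)$ coordinates determine a $(1\pm\varepsilon)$ spectral approximation of the Laplacian. No assumption is made on degrees, expansion, or the distribution of the graph.
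2. We prove that $\widetilde\Omega(\sqrt n)$ coordinates are necessary already for connectivity. The bound needs no complexity assumption and applies to every architecture.
3. Combining these theorems with two standard arguments, we separate the tasks studied in [1] into three regimes: constant dimension for planarity, $\widetilde\Theta(\sqrt n)$ for connectivity, and $\widetilde\Theta(n)$ for edges and triangles.

## 2 Related Work

**Graph Tokenization.** Adjacency-row tokens were analyzed by Yehudai et al. [3]. We take their Gaussian truncation from [1], whose lower bounds for adjacency tokens restrict the depth or width of the transformer. Flora et al. [4] study the distinguishing power of truncated positional encodings. We know of no earlier bound on the dimension needed for connectivity under Gaussian truncation, apart from the nearly linear dimension that recovers the whole graph.

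**Graph Sketching.** Ahn, Guha, and McGregor [2] decide connectivity from polylogarithmic linear sketches of neighborhoods, and Kapralov et al. [5] obtain spectral sparsifiers. These sketches act on the signed incidence matrix, so different nodes apply different maps to their adjacency rows. Theorem 2 shows that a shared Gaussian map cannot match them. We borrow three ideas from this literature: cancellation of internal edges by antisymmetry [2], gradual removal of a regularizer [5, 6], and peeling of low-degree nodes [7].

**Matrix-Vector Queries.** Each column of $AR$ is a matrix-vector product. Sun et al. [8] prove nearly linear query lower bounds for triangle detection, and for connectivity when a bipartite adjacency matrix can be queried on one side only. The latter bound does not apply to the full symmetric matrix, for which Auza and Lee [9] find a spanning forest with $O(\log^4 n)$ adaptive queries. Jambulapati et al. [10] recover spectral approximations of Laplacians, also with adaptive queries. Amsel et al. [11] obtain a square-root law for learning structured matrices adaptively, with error in Frobenius norm. In our setting the queries cannot be chosen at all, and the error must be relative in every direction. Our proofs also draw on randomized range finding [12], the coarse-space decomposition familiar from multigrid methods, and a second-moment calculation of the kind used in sparse regression [13].

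## 3 Truncated Adjacency Tokenization

### 3.1 Preliminaries

Graphs are simple and undirected, with node set $[n]$ and $n\ge2$. We write $d_v$ for the degree of $v$, $D$ for the diagonal degree matrix, and $L=D-A$ for the Laplacian. A symmetric matrix $\widetilde L$ is a *$(1\pm\varepsilon)$ spectral approximation* of $L$ if
$$(1-\varepsilon)L\preceq\widetilde L\preceq(1+\varepsilon)L .$$
The letters $c,C$ denote positive absolute constants that may change between occurrences. Logarithms are natural unless a base is shown, and a tilde on asymptotic notation hides powers of $\log n$.

### 3.2 Tokens and Decoders

**Tokens.** Let $R\in\mathbb R^{n\times k}$ have independent $\mathcal N(0,1)$ entries and rows $r_v$. The truncated adjacency tokenization of dimension $k$ and precision $p$ is
$$Y=\operatorname{round}_p(AR),$$
where each entry is rounded to the nearest multiple of $2^{-p}$. The token of $v$ is thus the rounded sum $\sum_{u\sim v}r_u$. Precision has to be part of the model, since with exact real numbers a single column determines the graph almost surely.

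**Decoders.** A *decoder* is any function of $(R,Y)$, possibly randomized. This includes every transformer, even one whose weights were trained for the particular matrix $R$. The graph is fixed before $R$ is drawn, and a decoder must succeed with the stated probability on each graph.

As in [1], the tokenization is an ordered matrix, so the decoder knows which token belongs to which node. For a transformer this amounts to a positional encoding. Some such information is necessary: the triangles $123$ and $456$ have the same multiset of adjacency rows as the cycle $1,4,2,5,3,6$.

## 4 Theoretical Results

We first show what the tokens retain above the threshold and then what they lose below it. Finally, we compare connectivity with other tasks. Complete proofs are in Appendix A.

### 4.1 Recovering the Laplacian from Truncated Tokens

**Theorem 1 (Approximate Conversion to the Laplacian).** *Let $0<\varepsilon<1$, $p\ge10\log_2 n$, and*
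$$k\ge C\varepsilon^{-2}\sqrt n\,\log^{3/2}n .$$
*There is a decoder that, for every graph on $n$ nodes, outputs a $(1\pm\varepsilon)$ spectral approximation of $L$ with probability at least $1-1/n$.*

The output has the same kernel as $L$, so it identifies the connected components. Evaluating it on indicator vectors gives all cut sizes within a factor $1\pm\varepsilon$. By the Courant–Fischer theorem, the same holds for all Laplacian eigenvalues.

**Proof Intuition.** Nodes of degree below $\delta$ can be decoded exactly from $\delta$ columns and removed. The remaining graph has minimum degree at least $\delta$, and hence only $O(n/\delta)$ low-frequency directions. Balancing these two costs gives $\delta\approx\sqrt n$.

Low frequencies must be measured with relative error. For this we use the commutator $B_x=\operatorname{diag}(x)A-A\operatorname{diag}(x)$, which satisfies
$$\|B_x\|_F^2=2x^\top Lx,\qquad R^\top B_xR=R^\top\operatorname{diag}(x)(AR)-(AR)^\top\operatorname{diag}(x)R .$$
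The tokens therefore contain a two-sided sketch of $B_x$. Every edge on which $x$ is constant cancels, so even one bridge is visible. This measures $L$ on any known subspace of dimension about $k$.

The main work is to find the right subspace. Given a rough approximation of $L$, we construct weights on node pairs that cover almost all edges at every node, but give little weight to pairs that a low-frequency vector separates. These weights reduce the variance enough to apply $L$ approximately to low-frequency vectors. This improves the subspace, and with it the approximation of $L$. We repeat the step $O(\log n)$ times.

**Remark.** Theorem 1 concerns the information in the tokens. Its decoder uses exhaustive search for the low-degree nodes, followed by linear algebra and semidefinite programs. We do not claim that a shallow transformer can implement it.

### 4.2 The Connectivity Bottleneck

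**Theorem 2 (Dimension Lower Bound for Connectivity).** *Let $n$ be sufficiently large and $p\ge0$. If a decoder decides connectivity with probability at least $2/3$ on every graph on $n$ nodes, then*
$$k\ge\frac{c\sqrt n}{(p+\log n)\sqrt{\log n}} .$$

At the precision $p=\lceil10\log_2 n\rceil$, the two theorems place the threshold between $c\sqrt n/\log^{3/2}n$ and $C\sqrt n\log^{3/2}n$.

**Proof Intuition.** We build two components and attach each of linearly many *client* nodes to a randomly chosen one. Since the tokenization is linear, a connectivity decoder can find the component of a client by adding one edge to the graph. It suffices to show that the tokens carry little information about these choices.

Each client has enough random neighbors that its own token is nearly uninformative. The difficulty is that the client also appears in the token of every neighbor. We hide these appearances by giving the neighbors random edges to a small set of *anchors*. The anchors' tokens may leak information, but they hold only $\widetilde O(k^2)$ bits at logarithmic precision. This is too little when $k\ll\sqrt n$.

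### 4.3 Comparison Between Tasks

The following consequences of known arguments [7, 8] complete the picture.

**Proposition 3 (Planarity, Edges, and Triangles).**

1. *If $p\ge10\log_2 n$, one column suffices to decide planarity, and $n$ columns suffice to recover the graph, with probability at least $1-n^{-2}$.*
2. *Predicting any specified edge, or deciding whether there is a triangle, with probability at least $2/3$ on every graph requires $k(p+\log n)=\Omega(n)$.*

At $p=\lceil10\log_2 n\rceil$ we obtain the following thresholds.

| Task | Token dimension |
|---|---|
| Planarity | $1$ |
| Connectivity; Laplacian up to a fixed factor $1\pm\varepsilon$ | $\widetilde\Theta(\sqrt n)$ |
| Edge prediction; triangle detection | $\widetilde\Theta(n)$ |

For $k=n^\alpha$ with $1/2<\alpha<1$, the tokens approximate every cut and every Laplacian eigenvalue, yet cannot reliably tell whether two given nodes are adjacent.

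## 5 Conclusion

Gaussian truncation of adjacency tokens preserves the Laplacian approximately down to dimension $\widetilde\Theta(\sqrt n)$, and below that dimension it does not preserve connectivity. In terms of information, truncation therefore reverses the preference for local tasks that [1] finds for full adjacency tokens.

We have not determined the exact logarithmic factors or the optimal dependence on $\varepsilon$ and $p$. It also remains open how much depth a transformer needs at the threshold, and whether training finds the commutator statistic.

## Appendix A: Proofs from Section 4

### A.1 Proof Methods

In the classification of [1], all our lower bounds are information bottlenecks of the tokenization. They use the inequalities of Fano and Pinsker and the maximum-entropy property of the Gaussian. The upper bound uses the following standard facts, in which $R$ is a standard Gaussian matrix with $\ell$ columns.

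**(F1)** For fixed vectors $a,z$, the variable $a^\top RR^\top z/\ell$ has mean $a^\top z$ and variance at most $2\|a\|_2^2\|z\|_2^2/\ell$. If $\ell\ge C\log n$, it is within $C\|a\|_2\|z\|_2\sqrt{(\log n)/\ell}$ of its mean with probability at least $1-n^{-5}$.

**(F2)** For a fixed matrix $B$ and $0<\varepsilon<1$, we have $\|BR\|_F^2=(1\pm\varepsilon)\ell\|B\|_F^2$ with probability at least $1-2\exp(-c\varepsilon^2\ell)$.

**(F3)** The unit sphere in dimension $q$ has a $1/4$-net of size at most $9^q$. The maximum absolute value of a quadratic form on the sphere is at most twice that on the net.

**(F4)** If $Q_j$ are independent random orthogonal projections in dimension $q$ and $\sum_j\mathbb EQ_j\succeq\mu I$, then $\sum_jQ_j\succeq(\mu/2)I$ with probability at least $1-q\exp(-\mu/8)$.

The tail bounds in (F1) and (F2) are instances of Bernstein's inequality; for these and (F3), see [14]. Fact (F4) is the matrix Chernoff bound [15].

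### A.2 Proof of Theorem 1

#### A.2.1 Removing Low-Degree Nodes

The *$\delta$-core* of a graph is what remains after repeatedly deleting nodes of degree less than $\delta$.

**Lemma 1.** *Let $\delta$ be a positive integer and $\ell p\ge(\delta+4)\log_2n$. From $\ell$ columns, a decoder finds the node set of the $\delta$-core and all edges outside the core with probability at least $1-n^{-2}$.*

*Proof.* The decoder maintains a set $W$, initially $[n]$, and knows all edges with an endpoint outside $W$. For $v\in W$, let $a$ be the indicator vector of its neighbors in $W$. Subtracting the known edges from the token of $v$ gives $R^\top a$ with entrywise error at most $2^{-p-1}$.

The decoder finds the first $v$ for which this vector matches $R^\top x$, to that accuracy, for some $x\in\{0,1\}^n$ with fewer than $\delta$ ones. It records $x$ as the remaining neighborhood of $v$ and deletes $v$. It stops when there is no match.

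A vector $x\ne a$ can match only if $\|R^\top(x-a)\|_\infty\le2^{-p}$. The coordinates of $R^\top(x-a)$ are independent Gaussians of variance at least one, so this has probability at most $2^{-p\ell}$. The error-free run depends only on the graph and involves at most $n^2$ vectors $a$. There are at most $n^\delta$ candidates $x$. Hence the probability of departing from the error-free run is at most $n^{\delta+2}2^{-p\ell}\le n^{-2}$. ∎

It suffices to prove Theorem 1 with error $C\varepsilon$, for $\varepsilon$ below a small absolute constant. Set
$$\delta=\lceil\varepsilon^{-2}\sqrt n\log^{3/2}n\rceil,\qquad \rho=n/\delta,$$
and apply Lemma 1 to the first $\delta$ columns. If the core is empty, the whole graph is known. Otherwise $\delta<n$, so $n$ is large, $\rho>1$, and $\varepsilon\ge n^{-1/4}$.

We subtract the known edges from the tokens and add their Laplacian back at the end. **For the rest of Section A.2, $A,D,L$ and $d_v$ refer to the core.** Its node set $W$ has size at most $n$, and $d_v\ge\delta$ for all $v\in W$. The core depends only on the graph, so we may analyze the later steps as though it had been found correctly.

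Each later step uses a fresh block of columns, independent of everything computed before. For a block of size $\ell$, we write $R,Y\in\mathbb R^{W\times\ell}$ for its projection and tokens, and set
$$\widehat A=YR^\top/\ell .$$
We first assume $Y=AR$ exactly, and treat rounding in Section A.2.5. "With high probability" means with probability $1-O(n^{-3})$, conditionally on the earlier blocks.

By (F2), a block of size $C\varepsilon^{-2}\log n$ gives estimates $\widehat d_v=\|Y_v\|_2^2/\ell=(1\pm\varepsilon)d_v$ for all $v$, with high probability. Fix such estimates and put $\widehat D=\operatorname{diag}(\widehat d_v)$. Then $L\preceq2D\preceq3\widehat D$. We write
$$\langle x,y\rangle=x^\top\widehat Dy,\qquad |x|^2=\langle x,x\rangle,\qquad\|x\|_M^2=x^\top Mx .$$
The symbol $\perp$ on $\mathbb R^W$ refers to $\langle\cdot,\cdot\rangle$.

#### A.2.2 Two Auxiliary Lemmas

The first lemma covers most edges at every node without identifying any of them.

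**Lemma 2.** *Suppose the decoder holds a matrix $M\succeq L$. Using $O(\varepsilon^{-4}\rho\log^2n)$ fresh columns, it finds weights $w\in[0,1]^{W\times W}$ such that, with high probability,*
$$\sum_{u\sim v}(1-w_{vu})\le\varepsilon^2d_v\quad\text{for all }v,\tag{1}$$
$$\sum_{v,u}w_{vu}(x_v-x_u)^2\le C\varepsilon^{-2}\rho\log n\,\|x\|_M^2\quad\text{for all }x.\tag{2}$$

*Proof.* Let $s=8\rho/\varepsilon^2$. The decoder fixes the rows of $w$ in rounds. Let $P$ be the set of nodes whose rows are not yet fixed. Choose $w\in[0,1]^{P\times W}$ to maximize $\sum w_{vu}$ subject to
$$\sum_{v\in P,\,u\in W}w_{vu}(x_v-x_u)^2\le2s\|x\|_M^2\quad\text{for all }x.\tag{3}$$
This choice uses only $M$ and $P$.

For the analysis, let $w'$ equal $1$ on edges and $(1-1/s)w$ elsewhere. It also satisfies (3), because its left side is at most $(1-1/s)2s\|x\|_M^2+2x^\top Lx$. Write $b_v=\sum_{u\sim v}(1-w_{vu})$. Optimality of $w$ gives
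$$\sum_{v\in P}b_v\le\frac1s\sum_{v\in P,\,u\in W}w_{vu}\le\frac{|P|n}{s}=\frac{|P|\varepsilon^2\delta}{8}.$$
So at least half of the nodes in $P$ have $b_v\le\varepsilon^2d_v/4$.

The decoder now takes a fresh block of size $C\varepsilon^{-4}\rho\log n$ and computes $\widehat b_v=\sum_u\widehat A_{vu}(1-w_{vu})$. By (F1), with probability at least $1-n^{-4}$, every $v\in P$ satisfies
$$|\widehat b_v-b_v|\le C\sqrt{nd_v(\log n)/\ell}\le\varepsilon^2d_v/8 .$$
It fixes row $v$ if $\widehat b_v\le\varepsilon^2\widehat d_v/2$. Since $\widehat d_v=(1\pm\frac14)d_v$, every fixed row satisfies (1), and every row with $b_v\le\varepsilon^2d_v/4$ is fixed.

The set $P$ is therefore empty after $1+\lfloor\log_2n\rfloor$ rounds. Summing (3) over the rounds gives (2). ∎

The second lemma turns a mean-square guarantee for each vector into a guarantee for all vectors.

**Lemma 3.** *Let $\Phi$ be a linear map between Euclidean spaces of dimension at most $n$, and let $\alpha>0$. Let $\Phi_1,\dots,\Phi_J$ be independent random linear maps with $\mathbb E\|(\Phi_j-\Phi)x\|^2\le\alpha^2\|x\|^2$ for every $x$. If $J\ge C\log n$, then with high probability*
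$$|\langle h,\Phi x\rangle|\le4\alpha\|h\|\|x\|$$
*for all $x$ and all $h$ orthogonal to the ranges of $\Phi_1,\dots,\Phi_J$.*

*Proof.* Let $E_j=\Phi_j-\Phi$. Let $Q_j$ project onto the eigenvectors of $E_j^*E_j$ with eigenvalue at most $4\alpha^2$. Then $\|E_jQ_j\|\le2\alpha$ and $I-Q_j\preceq E_j^*E_j/(4\alpha^2)$. Hence $\mathbb EQ_j\succeq\frac34I$, and (F4) gives $\sum_jQ_j\succeq\frac38JI$ with high probability.

If $h$ is orthogonal to all the ranges, then $\Phi^*h=-E_j^*h$ for every $j$. Therefore
$$\tfrac38J\|\Phi^*h\|^2\le\sum_j\|Q_j\Phi^*h\|^2=\sum_j\|Q_jE_j^*h\|^2\le4\alpha^2J\|h\|^2,$$
which gives $\|\Phi^*h\|\le4\alpha\|h\|$. ∎

#### A.2.3 Improving a Rough Approximation

**Lemma 4.** *Let $n^{-4}/2\le\gamma\le1$ and $K=L+\gamma\widehat D$. Suppose the decoder holds $M$ with $K\preceq M\preceq4K$. Using $O(\varepsilon^{-4}\rho\log^2n)$ fresh columns, it finds $\widetilde K$ such that, with high probability,*
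$$(1-C\varepsilon)K\preceq\widetilde K\preceq(1+C\varepsilon)K .$$

*Proof.* **Step 1: The low frequencies.** Let $\mathcal F$ be the span of the solutions of $Mx=\lambda\widehat Dx$ with $\lambda\le1/4$. Write any $x$ as $f+g$ with $f\in\mathcal F$ and $g\perp\mathcal F$. This decomposition is also $M$-orthogonal, so
$$\|f\|_M\le\|x\|_M,\qquad|g|\le2\|g\|_M\le2\|x\|_M.\tag{4}$$

For $f\in\mathcal F$ we have $f^\top Lf\le|f|^2/4\le f^\top Df/2$, and hence $f^\top Af\ge f^\top Df/2$. Thus $D^{-1/2}AD^{-1/2}$ has at least $\dim\mathcal F$ eigenvalues that are at least $1/2$. Its squared Frobenius norm is $\sum_v\sum_{u\sim v}1/(d_ud_v)\le\rho$. It follows that $\dim\mathcal F\le4\rho$.

**Step 2: Enlarging the subspace.** Obtain $w$ from Lemma 2. Consider the map $\Phi f=\widehat D^{-1}Lf$ from $(\mathcal F,\|\cdot\|_M)$ to $(\mathbb R^W,|\cdot|)$. A fresh block of size $\ell=\lceil\varepsilon^{-4}\rho\log n\rceil$ gives the linear estimate
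$$(\Phi_jf)_v=\widehat d_v^{\,-1}\sum_u\widehat A_{vu}w_{vu}(f_v-f_u).$$

The sum estimates $(Lf)_v=\sum_{u\sim v}(f_v-f_u)$. By (1) and Cauchy–Schwarz, its squared bias is at most $\varepsilon^2d_v\sum_{u\sim v}(f_v-f_u)^2$. By (F1), its variance is at most $(2d_v/\ell)\sum_uw_{vu}(f_v-f_u)^2$. Divide by $\widehat d_v$, sum over $v$, and use (2):
$$\mathbb E|\Phi_jf-\Phi f|^2\le C\Big(\varepsilon^2+\frac{\varepsilon^{-2}\rho\log n}{\ell}\Big)\|f\|_M^2\le C\varepsilon^2\|f\|_M^2 .$$

Next consider $\Psi=\widehat D^{-1}A$ on $(\mathbb R^W,|\cdot|)$. A fresh block of size $\ell'=\lceil\varepsilon^{-2}\rho\rceil$ gives the estimate $\Psi_j=\widehat D^{-1}\widehat A$. By (F1),
$$\mathbb E|\Psi_jg-\Psi g|^2\le4n\|g\|_2^2/\ell'\le8\varepsilon^2|g|^2 .$$

Take $J=\lceil C\log n\rceil$ independent copies of each estimate. Let $\mathcal E$ be the sum of $\mathcal F$ and all their ranges. Since $\operatorname{rank}\Phi_j\le4\rho$ and $\operatorname{rank}\Psi_j\le\ell'$,
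$$\dim\mathcal E=O(\varepsilon^{-2}\rho\log n).$$
By Lemma 3, with high probability all $h\perp\mathcal E$, $f\in\mathcal F$, and $g\in\mathbb R^W$ satisfy
$$|h^\top Lf|\le C\varepsilon|h|\|f\|_M,\qquad|h^\top Ag|\le C\varepsilon|h||g|.\tag{5}$$

**Step 3: Outside $\mathcal E$, the degrees suffice.** Let $h\perp\mathcal E$, and write $x=f+g$ as in Step 1. Then $\langle h,x\rangle=\langle h,g\rangle$, so
$$h^\top Lx-\langle h,x\rangle=h^\top Lf-h^\top Ag+h^\top(D-\widehat D)g .$$
By (4), (5), and the degree estimates,
$$|h^\top Lx-\langle h,x\rangle|\le C\varepsilon|h|\|x\|_M\quad\text{for all }x.\tag{6}$$

Now decompose $x=e+h$ with $e\in\mathcal E$ and $h\perp\mathcal E$. Since $\mathcal F\subseteq\mathcal E$, we have $|h|\le|g|\le2\|x\|_M$. Since $M\preceq16\widehat D$, it follows that $\|h\|_M\le8\|x\|_M$ and $\|e\|_M\le9\|x\|_M$. Apply (6) to the last two terms of the identity
$$x^\top Lx=e^\top Le+2h^\top Lx-h^\top Lh .$$
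As $\langle h,x\rangle=|h|^2$, this gives
$$\big|x^\top Lx-e^\top Le-|h|^2\big|\le C\varepsilon\|x\|_M^2.\tag{7}$$

**Step 4: Inside $\mathcal E$, use the commutator.** Take two fresh blocks $(R_1,Y_1)$ and $(R_2,Y_2)$ of size $\ell=\lceil C\varepsilon^{-4}\rho\log n\rceil$. Define the quadratic form
$$Q(e)=\frac{\|R_1^\top\operatorname{diag}(e)Y_2-Y_1^\top\operatorname{diag}(e)R_2\|_F^2}{2\ell^2}=\frac{\|R_1^\top B_eR_2\|_F^2}{2\ell^2},$$
where $(B_e)_{vu}=A_{vu}(e_v-e_u)$. Note that $\|B_e\|_F^2=2e^\top Le$.

For a fixed matrix $B$, two applications of (F2) give $\|R_1^\top BR_2\|_F^2=(1\pm3\varepsilon)\ell^2\|B\|_F^2$, except with probability $4\exp(-c\varepsilon^2\ell)$. The space $\{B_e:e\in\mathcal E\}$ is independent of the two blocks and has dimension $O(\varepsilon^{-2}\rho\log n)$. A union bound over the net in (F3) shows that, with high probability,
$$|Q(e)-e^\top Le|\le6\varepsilon\,e^\top Le\le 6\varepsilon\|e\|_M^2\quad\text{for all }e\in\mathcal E.\tag{8}$$

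Define $\widetilde K$ by $x^\top\widetilde Kx=Q(e)+|h|^2+\gamma|x|^2$. By (7) and (8), this differs from $x^\top Kx$ by at most $C\varepsilon\|x\|_M^2\le4C\varepsilon\,x^\top Kx$. ∎

#### A.2.4 Removing the Regularizer

Write $K_\gamma=L+\gamma\widehat D$. At $\gamma=1$, Lemma 4 applies with $M=4\widehat D$. We may assume its error $C\varepsilon$ is at most $1/3$. Its output at any $\gamma$ then satisfies
$$K_{\gamma/2}\preceq K_\gamma\preceq\tfrac32\widetilde K\preceq2K_\gamma\preceq4K_{\gamma/2},$$
so $\frac32\widetilde K$ is a valid input at $\gamma/2$. After $O(\log n)$ applications we hold a $(1\pm C\varepsilon)$ approximation $\widetilde K$ of $K_\gamma$, with $n^{-4}/2<\gamma\le n^{-4}$.

Two nodes $u,v$ lie in the same component of the core if and only if
$$(x_u-x_v)^2\le2n\,x^\top\widetilde Kx\quad\text{for all }x .$$
Indeed, if a path joins them, Cauchy–Schwarz along the path gives $(x_u-x_v)^2\le n\,x^\top Lx$. Otherwise, take $x$ to be the indicator of the component of $u$. The left side is then $1$ and the right side is at most $8/n$.

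The decoder therefore knows $\ker L$, and hence the Euclidean projection $\Pi$ onto the range of $L$. A vector $x$ in this range has mean zero on each component, so the path bound gives $\|x\|_2^2\le n^2x^\top Lx$. Consequently,
$$\gamma|x|^2\le(2/n)\,x^\top Lx\le\varepsilon\,x^\top Lx .$$
Thus $\Pi\widetilde K\Pi$ is a $(1\pm C\varepsilon)$ spectral approximation of $L$. Adding the Laplacian of the known edges preserves this guarantee.

The number of columns used is
$$\delta+O(\varepsilon^{-2}\log n)+O(\varepsilon^{-4}\rho\log^3n)=O(\delta).$$
The failure probability is at most $n^{-2}+O(n^{-3}\log^2 n)\le1/n$.

#### A.2.5 Rounding

In each block, $Y-AR$ has entries of size at most $n^{-10}$. Also $\|R\|_F\le2\sqrt{n\ell}$, both in root mean square and with high probability. Rounding therefore changes $\widehat A$ by $O(n^{-9})$ in Frobenius norm, in both senses. After Lemma 1, the tokens enter only through the following quantities:

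- $\sqrt{\widehat d_v}$, which changes by at most $n^{-10}$;
- $\widehat b_v$, which changes by $O(n^{-8})$;
- $\Phi_jx$ and $\Psi_jx$, which change by $O(n^{-8})\|x\|_2$ in root mean square;
- $\sqrt{Q(e)}$, which changes by $O(n^{-8})\|e\|_2$, simultaneously for all $e$.

We have $\|x\|_2\le|x|$, $\|x\|_2\le n^2\|x\|_M$, and $\varepsilon\ge n^{-1/4}$. All these changes are therefore absorbed by the constants. In particular, (8) becomes $|Q(e)-e^\top Le|\le C\varepsilon\|e\|_M^2$, which is the bound we used.

Rounding acts on each column separately, so the blocks remain independent. The estimates remain linear maps with the same rank bounds, and $Q$ remains a quadratic form. This completes the proof of Theorem 1. ∎

### A.3 Proof of Theorem 2

#### A.3.1 Replacing Rounding by Noise

We may assume $1\le k\le n$. Put
$$\tau=2^{-p}n^{-3},\qquad\beta=\log(1+n/\tau^2)=\Theta(p+\log n).$$
Define the *noisy tokens* $X=AR+\tau\Xi$, where $\Xi$ is an independent standard Gaussian matrix.

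**Lemma 5.**

1. *For every graph, $\operatorname{round}_p(X)=Y$ with probability at least $1-2/n$.*
2. *For a random graph independent of $(R,\Xi)$, any $N$ entries of $X$ carry at most $N\beta/2$ nats about the graph, conditionally on $R$ and any other entries of $X$.*

*Proof.* At a non-isolated node, each entry of $AR$ is Gaussian with variance at least one. Its density is unimodal and bounded by one, so its sum over any grid of spacing $2^{-p}$ is at most $2^p+1$. A shift by $a$ thus crosses a rounding boundary with probability at most $2^{p+1}|a|$. Averaging over the noise gives $2^{p+1}\tau=2n^{-3}$. At an isolated node the entry is zero, and Markov's inequality gives the same bound. A union bound proves part 1.

For part 2, each entry has variance at most $n+\tau^2$. The conditional differential entropy of the $N$ entries is therefore at most $\frac N2\log(2\pi\mathrm e(n+\tau^2))$. Given the graph as well, it equals $\frac N2\log(2\pi\mathrm e\tau^2)$. ∎

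#### A.3.2 The Hard Distribution

Suppose a connectivity decoder exists with $k$ below the bound of Theorem 2. Set
$$\Delta=\lceil k\beta\rceil,\qquad t=10^6\Delta,\qquad J=\lceil\log_2n\rceil,\qquad m=\lfloor n/4\rfloor .$$
By choosing $c$ small, we can make $J\Delta^2/n$ smaller than any prescribed constant.

Partition the nodes into two sets of *hubs* $Z_0,Z_1$ of size $m$, two sets of *anchors* $T_0,T_1$ of size $Jt$, and a set $U$ of at least $n/4$ *clients*. Write $Z=Z_0\cup Z_1$ and $T=T_0\cup T_1$. Make the following choices independently.

- For $i=0,1$, each pair in $Z_i\times T_i$ is an edge with probability $1/2$.
- Each client $v$ draws a uniform bit $\sigma_v$, and is joined to a uniform $\Delta$-subset $S_v$ of $Z_{\sigma_v}$.

With probability $1-o(1)$, any two hubs on the same side share an anchor, and every anchor has a neighbor. The graph then has exactly two components. Adding an edge from a client $v$ to a fixed node of $T_1$ makes it connected exactly when $\sigma_v=0$.

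This edge is never already present, so the noisy tokens of the enlarged graph can be computed from $(R,X)$ by linearity. By Lemma 5, rounding them and running the decoder predicts $\sigma_v$ with probability at least $2/3-o(1)\ge0.65$. Fano's inequality and the independence of the bits give
$$I(\sigma;X\mid R)\ge\sum_{v\in U}I(\sigma_v;X\mid R)\ge0.04|U|.\tag{9}$$
We will show that the left side is at most $0.02|U|$.

#### A.3.3 Anchors Hide a Client

Fix a client $v$. Given the anchor rows $R_T$, let $\mu^{(i)}$ be the law on $\mathbb R^k$ of
$$\sum_{y\in T_i}b_yr_y+\mathcal N(0,\tau^2I),$$
where the $b_y$ are independent uniform bits. This is the contribution of the anchors and the noise to a hub in $Z_i$. For a measure $\mu$, let $\mu^+$ denote its translate by $r_v$.

**Lemma 6.** *There is a set of "good" values of $r_v$, of probability at least $0.998$, with the following property. For each $i$ there are a function $g$ with $0\le g\le J$ and a number $\xi\ge0$, both depending on $(r_v,R_T)$, such that*
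$$(\mu^{(i)})^+\ge g\,\mu^{(i)},\qquad\int g\,d\mu^{(i)}=1-\xi,$$
*and $\mathbb E[\xi\mid r_v]\le1/n$ whenever $r_v$ is good.*

*Proof.* Split $T_i$ into $J$ groups of size $t$, and split the noise into $J$ independent parts of variance $\tau^2/J$. This writes $\mu^{(i)}=\mu_1*\dots*\mu_J$. Let $\theta_j$ be the total variation distance between $\mu_j$ and $\mu_j^+$.

To bound $\theta_j$, consider a uniform subset sum of $r_v$ and the $t$ vectors of group $j$, observed with noise of variance $\tau^2/J$. As in Lemma 5, conditionally on the vectors, the observation carries at most
$$\tfrac k2\log\big(1+J(t+1)/\tau^2\big)\le k\beta/2$$
nats about the $t+1$ bits. The bits are independent and play symmetric roles. So the information about the bit of $r_v$ is at most $k\beta/(2(t+1))$. By Pinsker's inequality, this information is at least $\mathbb E\theta_j^2/2$. Hence $\mathbb E\theta_j\le10^{-3}$.

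Call $r_v$ good if $\mathbb E[\theta_j\mid r_v]\le1/2$. This condition does not depend on $i$ or $j$, and by Markov's inequality it holds with probability at least $0.998$. Given $r_v$, the $\theta_j$ are independent. Thus $\xi=\prod_j\theta_j$ has conditional mean at most $2^{-J}\le1/n$ for good $r_v$.

Let $\nu_j=\min(\mu_j,\mu_j^+)$. Then $\mu_j^+=\nu_j+\lambda_j^+$ for a measure $\lambda_j\le\mu_j$ of mass $\theta_j$. A translation can be moved from one factor of a convolution to the next, so
$$(\mu^{(i)})^+=\sum_{j=1}^J\lambda_1*\dots*\lambda_{j-1}*\nu_j*\mu_{j+1}*\dots*\mu_J+(\lambda_1*\dots*\lambda_J)^+ .$$
Each of the $J$ summands is at most $\mu^{(i)}$, and the last term has mass $\xi$. Take $g$ to be the density, with respect to $\mu^{(i)}$, of the sum of the $J$ summands. ∎

#### A.3.4 Information About One Client

**Lemma 7.** *For every client $v$,*
$$I\big(\sigma_v;X_{U\cup Z}\mid R,(\sigma_u,S_u)_{u\ne v}\big)\le0.01 .$$

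*Proof.* Under this conditioning, the tokens of the other clients add only independent noise. Their contributions to the hubs are known and can be subtracted. What remains is
$$X_v=\sum_{z\in S_v}r_z+\mathcal N(0,\tau^2I),\qquad X'_z=\mathbf 1[z\in S_v]\,r_v+\eta_z\quad(z\in Z),$$
where the $\eta_z$ are independent, with law $\mu^{(i)}$ for $z\in Z_i$.

Fix $(r_v,R_T)$, and let $P_i$ be the joint law of $(R_Z,X_v,X')$ given $\sigma_v=i$. The information that an observation carries about a uniform bit is at most the total variation distance between its two conditional laws. Since $R$ is independent of $\sigma_v$, it suffices to show that $\mathbb E\operatorname{TV}(P_0,P_1)\le0.01$.

We compare both laws with a reference law $P_*$. Under $P_*$, the matrix $R_Z$ is standard Gaussian, $X_v\sim\mathcal N(0,sI)$ with $s=\Delta+\tau^2$, and $X'_z=\eta_z$, all independently. Write $\mathbb E_*$ for expectation under $P_*$, and $\varphi_s$ for the density of $\mathcal N(0,sI)$. Given $S_v=S$, the likelihood ratio of $(R_Z,X_v)$ is
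$$\Lambda_S=\frac{\varphi_{\tau^2}\big(X_v-\sum_{z\in S}r_z\big)}{\varphi_s(X_v)} .$$

Let $j=|S\cap S'|$ and $\kappa=j/s$. In one coordinate, averaging the product of the numerators of $\Lambda_S$ and $\Lambda_{S'}$ over $R_Z$ gives a bivariate normal density evaluated on the diagonal. Its variances are $s$ and its correlation is $\kappa$. Therefore
$$\mathbb E_*[\Lambda_S\Lambda_{S'}]=\left(\int_{\mathbb R}\frac{\exp\!\big(-\frac{y^2}{s(1+\kappa)}+\frac{y^2}{2s}\big)}{\sqrt{2\pi s(1-\kappa^2)}}\,dy\right)^{k}=(1-\kappa)^{-k}.$$
The function $j\mapsto-\log(1-j/s)$ is convex, vanishes at $0$, and is at most $\beta$ at $j=\Delta$. Hence
$$\mathbb E_*[\Lambda_S\Lambda_{S'}]\le\exp(k\beta j/\Delta)\le\mathrm e^{\,j}.\tag{10}$$

Fix $i$ and take $g,\xi$ from Lemma 6. Define
$$\Lambda=\mathbb E_S\Big[\Lambda_S\prod_{z\in S}g(X'_z)\Big],$$
where $S$ is a uniform $\Delta$-subset of $Z_i$. Then $P_i\ge\Lambda P_*$ and $\mathbb E_*\Lambda=(1-\xi)^\Delta\ge1-\Delta\xi$. Since $\int g\,d\mu^{(i)}\le1$ and $\int g^2d\mu^{(i)}\le J$, inequality (10) gives
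$$\mathbb E_*\Lambda^2\le\mathbb E_{S,S'}(\mathrm eJ)^{|S\cap S'|}\le(1+\mathrm eJ\Delta/m)^\Delta\le\exp(\mathrm eJ\Delta^2/m).$$
For the middle step, expand $\prod_{z\in S}\big(1+(\mathrm eJ-1)\mathbf 1[z\in S']\big)$ and use that $S'$ contains $q$ given nodes with probability at most $(\Delta/m)^q$.

It follows that
$$\operatorname{TV}(P_i,P_*)\le\mathbb E_*(1-\Lambda)_+\le\big(\exp(\mathrm eJ\Delta^2/m)-1+2\Delta\xi\big)^{1/2}.$$
Let $r_v$ be good. By Lemma 6 and Jensen's inequality, the mean of the right side over $R_T$ is at most $0.004$, provided $J\Delta^2/n$ is small enough. The remaining values of $r_v$ have probability at most $0.002$. Thus $\mathbb E\operatorname{TV}(P_0,P_1)\le0.002+2(0.004)=0.01$. ∎

#### A.3.5 Completing the Proof

The clients make their choices independently of each other and of $R$. The chain rule and Lemma 7 therefore give
$$I(\sigma;X_{U\cup Z}\mid R)\le\sum_{v\in U}I\big(\sigma_v;X_{U\cup Z}\mid R,(\sigma_u,S_u)_{u\ne v}\big)\le0.01|U| .$$
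The anchors have $2Jtk$ token entries. By Lemma 5,
$$I(\sigma;X_T\mid R,X_{U\cup Z})\le Jtk\beta\le10^6J\Delta^2\le0.01|U|,$$
again provided $J\Delta^2/n$ is small enough. Adding the two bounds contradicts (9). This proves Theorem 2. ∎

### A.4 Proof of Proposition 3

*Part 1.* Apply Lemma 1 with $\delta=6$ and $\ell=1$. Every nonempty planar graph has a node of degree at most five, so a nonempty $6$-core certifies non-planarity. If the core is empty, the whole graph is known. For general recovery, take $\delta=\ell=n$, in which case the core is always empty.

*Part 2.* Assume $k\le n$. Take a uniformly random bipartite graph between two fixed sets of size $q=\lfloor(n-1)/2\rfloor$, and keep one further node $z$ isolated. For $u,v$ on opposite sides, adding the edges $zu$ and $zv$ creates a triangle exactly when $uv$ is an edge.

By linearity and part 1 of Lemma 5, either kind of decoder predicts each of the $q^2$ independent edge bits from $(R,X)$ with probability at least $2/3-2/n$. Fano's inequality gives $I(A;X\mid R)=\Omega(n^2)$. Part 2 of Lemma 5 bounds the same quantity by $nk\beta/2$. Hence $k(p+\log n)=\Omega(n)$. ∎
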